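# The Cost of Decoupling for Compound Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,X'$ be independent $p\times n$ matrices with independent $\mathcal N(0,\Theta)$ columns, and let $B$ be any nonzero real $n\times n$ matrix. We compare the expected spectral norm of $XBX^T-\mathbb EXBX^T$ with that of the decoupled matrix $X'BX^T$. The classical bound on their ratio is $2$. We show that the ratio lies between $(9-3\sqrt3)/4\approx0.951$ and $2/\sqrt3\approx1.155$, up to an error that decays as a power of the effective rank of $\Theta$, uniformly in $p$, $n$ and $B$. Every point of this interval is attained in the limit, and for skew-symmetric $B$ the limit is $1$. We also prove a decoupling inequality for free semicircular chaos of order $d$ with matrix coefficients. Its optimal constant is $\sqrt{d^d/(d+1)^{d-1}}$, which equals $2/\sqrt3$ for $d=2$.

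## I. Introduction

The sample covariance matrix of a Gaussian population has been studied since Wishart [1] found its law. When the samples are weighted, correlated or paired with one another, a deterministic matrix appears between the data matrix and its transpose. This leads to the compound Wishart matrices of Speicher [2].

**Definition 1.** Let $\Theta$ be a $p\times p$ real positive definite matrix and $B$ a real $n\times n$ matrix. Let $X,X'$ be independent $p\times n$ matrices with independent $\mathcal N(0,\Theta)$ columns. The *compound Wishart matrix* with scale $\Theta$ and shape $B$, its mean, and its *decoupled version* are
$$W=\tfrac1nXBX^T,\qquad W^0=\tfrac{\operatorname{Tr}B}{n}\,\Theta,\qquad W'=\tfrac1nX'BX^T.$$

Positive definite shapes model correlated sampling [3], and shift matrices give sample autocovariances. Soloveychik [4] met skew-symmetric shapes in the study of group symmetries, and therefore considered the error $W-W^0$ for arbitrary $B$. His first step, adapted from Levina and Vershynin [5], is the decoupling inequality
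$$\mathbb E\|W-W^0\|\le2\,\mathbb E\|W'\|.\tag{1}$$
This is Lemma 3 of [4], and it is the only result of that paper we use. (Its final bound cannot hold as stated: for $n=1$, $B=1$, $\Theta=I$ the error is at least $p-1$, while the bound is of order $\sqrt p\ln^2p$.)

Decoupling is a standard tool for Gaussian chaos [6]. It is usually applied where constant factors do not matter. For $B=I$ the order of the error was found by Koltchinskii and Lounici [7], and van Handel [8] gave a proof based on (1) and a partial converse. Bounds for compound sample covariances appear in [9], and the order of the error for cross-covariances in [10].

A more recent line of work determines such norms to first order. Han [11] did this for $B=I$, with an error that depends only on the effective rank. The intrinsic freeness theory [12], [13] reduces many Gaussian models to free operators, whose spectral edges are given by variational formulas of Lehner type [14], [15], [16]. These results evaluate the norm of a given model. To our knowledge, the two sides of (1) have not been compared sharply over all shapes.

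For free chaos of order $d$ with operator coefficients, the Khintchine-type inequalities of Buchholz [17] and Nou [18] give a decoupling constant $d+1$. The strong Haagerup inequalities of Kemp and Speicher [19] and de la Salle [20] bound the norm of a decoupled chaos from above. They do not give the lower bound that decoupling requires.

We consider two problems.

- **The cost of decoupling.** Which values can the ratio $\mathbb E\|W-W^0\|/\mathbb E\|W'\|$ take in high dimension? The denominator depends on $B$ only through its singular values. So this also asks how much the signs and the asymmetry of $B$ can affect the error.
- **Higher orders.** What is the best constant when a free chaos of order $d$ is bounded by its decoupled version?

For the first problem, the possible limits as the effective rank grows form exactly the interval $[(9-3\sqrt3)/4,\ 2/\sqrt3]$. In particular, the decoupled matrix can have the larger norm. For the second, the best constant is $\sqrt{d^d/(d+1)^{d-1}}\sim\sqrt{d/e}$.

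Section II states the results and Section III collects the tools. Sections IV and V contain the proofs.

### Notations

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $(u,v)$ for the scalar product, and $\preceq$ for the semidefinite order. A scalar added to a matrix stands for a multiple of the identity. The letters $C,c$ denote positive absolute constants that may change from line to line. The effective rank is $r=\operatorname{Tr}\Theta/\|\Theta\|$.

## II. Problem Formulation and the Main Results

**Definition 2.** For $B\ne0$ the *decoupling ratio* is
$$\rho(\Theta,B)=\frac{\mathbb E\|W-W^0\|}{\mathbb E\|W'\|}.$$
The shape $B$ is *balanced* if $-B=OBO^T$ for some orthogonal $O$.

Two examples of balanced shapes are the following.

- Every skew-symmetric matrix is balanced, as its block diagonal normal form shows.
- The shape $B'=\begin{pmatrix}0&0\\B&0\end{pmatrix}$ is balanced for every $B$. Since $[X\ X']\,B'\,[X\ X']^T=X'BX^T$, decoupling produces a compound Wishart matrix with balanced shape and mean zero.

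For the second problem, let $\ell_1,\dots,\ell_N$ be the creation operators on the full Fock space over $\mathbb C^N$. Then $s_i=\ell_i+\ell_i^*$ is a free semicircular family. For $\mathbf i=(i_1,\dots,i_d)$ the Wick product is
$$w_{\mathbf i}=\sum_{l=0}^d\ell_{i_1}\cdots\ell_{i_l}\,\ell_{i_{l+1}}^*\cdots\ell_{i_d}^*.$$
It equals $s_{i_1}\cdots s_{i_d}$ when neighbouring indices differ, and $w_{(i,j)}=s_is_j-\delta_{ij}$. Let $(s_i^{(1)}),\dots,(s_i^{(d)})$ be freely independent copies of $(s_i)$.

### Main results

Put
$$\kappa_-=\frac{9-3\sqrt3}{4},\qquad\kappa_+=\frac2{\sqrt3}.$$

**Theorem 1.** *For all $p,n$, all positive definite $\Theta$ and all real $B\neq0$,*
$$\kappa_--Cr^{-c}\le\rho(\Theta,B)\le\kappa_++Cr^{-c}.$$
*If $B$ is balanced, then $|\rho-1|\le Cr^{-c}$. If $B$ is symmetric positive semidefinite, then $\rho\ge1-Cr^{-c}$.*

**Theorem 2.** *Let $p=n$, $\Theta=I$ and $B_n=\operatorname{diag}(-\beta,1,\dots,1)$ with $\sqrt3\le\beta\le1+\sqrt3$. Then*
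$$\lim_{n\to\infty}\rho(I,B_n)=\frac{3(\beta^2-1)}{\beta^3}.$$
*This limit decreases from $\kappa_+$ to $\kappa_-$ as $\beta$ runs through its range. Hence the set of limits of $\rho$ along sequences with $r\to\infty$ is exactly $[\kappa_-,\kappa_+]$.*

**Corollary 1.** *Let $r\ge C$. For two nonzero shapes with the same singular values and the same scale $\Theta$, the errors $\mathbb E\|W-W^0\|$ differ by a factor of at most $\frac49(1+\sqrt3)+Cr^{-c}$.*

**Theorem 3.** *For all $d,N\ge1$ and all complex matrices $A_{\mathbf i}$ of a common size,*
$$\Big\|\sum_{\mathbf i}A_{\mathbf i}\otimes w_{\mathbf i}\Big\|\le\sqrt{\frac{d^d}{(d+1)^{d-1}}}\ \Big\|\sum_{\mathbf i}A_{\mathbf i}\otimes s^{(1)}_{i_1}\cdots s^{(d)}_{i_d}\Big\|.$$
*The constant is optimal for every $d$.*

**Remark 1.** Theorem 1 needs both the large effective rank and the spectral norm. For $p=1$, a skew-symmetric shape gives $\rho=0$, and $n=1$ gives $\rho=\sqrt{2\pi/e}\approx1.52$. For the trace norm, the factor $2$ is optimal even as $r\to\infty$: with $n=1$, $B=1$, $\Theta=I$, the two expectations are at least $2p-2$ and at most $p$.

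We do not optimize the exponent $c$ or the factor in Corollary 1. We also do not determine the best constant in the reverse direction of Theorem 3.

## III. Preliminaries

### A. Proof outline

We bound the error on both sides by a deterministic functional of a measure on the real line. The upper bounds come from Wick's formula and from Gordon's inequality [21], which we use as in [11]. The lower bound comes from a standard leave-one-out analysis of the resolvent, as in [22]. The functional is of Lehner type, and we claim no novelty for its form.

There are three new steps. Lemma 2 compares the functional of a measure with that of its symmetrization, and produces both constants. Lemma 6 reduces a non-symmetric shape to a measure by means of the Golden–Thompson inequality. Section V constructs an explicit compression on Fock space, and is independent of the rest.

### B. Normalization and concentration

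The ratio $\rho$ is unchanged by rescaling $\Theta$ or $B$ and by rotating $\mathbb R^p$. We therefore assume
$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_p),\qquad\operatorname{Tr}\Theta=1.$$
Then $\max_j\theta_j=1/r$ and $\|\Theta\|_F\le r^{-1/2}$. Write $X=\Theta^{1/2}Y$ with $Y$ standard Gaussian, and set
$$\Delta_B=XBX^T-(\operatorname{Tr}B)\Theta,\qquad m(B)=\mathbb E\|\Delta_B\|.$$
Thus $\rho=m(B)/m(B')$.

By (1) we have $0\le\rho\le2$, so we may assume that $r$ exceeds any given absolute constant. The symbol $\eta$ denotes a quantity of the form $Cr^{-c}$. We call a shape of any size *bounded* if $\|B\|\le1$ and $\|B\|_F\le2\sqrt r$.

**Lemma 1.** *Let $B$ be bounded. Then $\mathbb E\|XB\|\le3$ and $m(B)\le10$. Let $f=\|\Delta_B\|$, or let $B$ be symmetric and $f=\lambda_{\max}(\Delta_B)$. Then $\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/r}$ for $2\le q\le r$.*

*Proof.* Chevet's inequality gives $\mathbb E\|XA\|\le\|A\|+r^{-1/2}\|A\|_F$ for every matrix $A$. Taking $A=B$ proves the first claim. Applying it to $X'$ with $A=BX^T$ gives $m(B')\le5$, and (1) gives $m(B)\le10$.

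As functions of $Y$, the norms $\|XB\|$ and $\|XB^T\|$ are $r^{-1/2}$-Lipschitz. Their $L^q$ norms are therefore at most $C$ for $q\le r$. Also $\|\nabla f\|\le r^{-1/2}(\|XB\|+\|XB^T\|)$. It remains to apply the Maurey–Pisier inequality [23],
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L^q}.\qquad\square$$

### C. The edge functional

Let $\mathbf e=(\sqrt{\theta_j})_{j\le p}$, a unit vector. For $\alpha,R\ge0$ put
$$L(\alpha,R)=\lambda_{\max}(\alpha\,\mathbf e\mathbf e^T+R\Theta)=\max_{\|x\|=1}\big[\alpha(\mathbf e,x)^2+R(\Theta x,x)\big].$$
This function is nondecreasing in each variable, subadditive and homogeneous of degree one. It satisfies
$$\max(\alpha,R/r)\le L(\alpha,R)\le\alpha+R/r.$$

Let $\nu$ be a finite positive measure with finite support in $\mathbb R$. Call $\alpha>0$ *admissible* for $\nu$ if it exceeds every point of the support. Define
$$R_\nu(\alpha)=\int\frac{t^2}{\alpha-t}\,d\nu(t),\qquad\mathcal E(\nu)=\inf_{\alpha\text{ admissible}}L\big(\alpha,R_\nu(\alpha)\big).$$
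Let $\check\nu$ be the image of $\nu$ under $t\mapsto-t$, and let $\bar\nu=(\nu+\check\nu)/2$. Then
$$R_{\bar\nu}(\alpha)=\int\frac{\alpha t^2}{\alpha^2-t^2}\,d\nu(t).$$
Finally, set $\mathcal E^*(\nu)=\max(\mathcal E(\nu),\mathcal E(\check\nu))$. If $\nu$ is carried by $[0,\infty)$, then $\mathcal E^*(\nu)=\mathcal E(\nu)\ge\mathcal E(\bar\nu)$.

**Lemma 2.** *For every $\nu$, we have $\kappa_-\mathcal E(\bar\nu)\le\mathcal E^*(\nu)\le\kappa_+\mathcal E(\bar\nu)$.*

*Proof.* For $|t|<\alpha$ the inequality
$$\frac1{\kappa_+\alpha-t}\le\frac{\kappa_+\alpha}{\alpha^2-t^2}$$
is equivalent to $(t-\alpha/\sqrt3)^2\ge0$. Hence $R_\nu(\kappa_+\alpha)\le\kappa_+R_{\bar\nu}(\alpha)$ whenever $\alpha$ is admissible for $\bar\nu$. The same holds for $\check\nu$. Homogeneity of $L$ gives the upper bound.

For the lower bound, let $\alpha$ be admissible for $\nu$ and $\beta$ for $\check\nu$. By symmetry we may assume $\alpha\ge\beta$, so that $\alpha$ is admissible for $\bar\nu$. It suffices to prove that, for all $w,\sigma\ge0$,
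$$w\alpha+\sigma R_{\bar\nu}(\alpha)\le\kappa_-^{-1}\max\big\{w\alpha+\sigma R_\nu(\alpha),\ w\beta+\sigma R_{\check\nu}(\beta)\big\}.\tag{2}$$
Indeed, we can then take $w=(\mathbf e,x)^2$ and $\sigma=(\Theta x,x)$, and maximize over $x$.

By continuity and homogeneity we may take $w=1$. Put $d\xi=\sigma t^2d\nu$. The case $\xi=0$ is trivial. Multiplying $\alpha,\beta,t$ by a constant and $\xi$ by its square, we may assume that the maximum in (2) equals $1$. Then $0<\beta\le\alpha<1$, the measure $\xi$ lives on $(-\beta,\alpha)$, and
$$\int\frac{d\xi}{\alpha-t}\le1-\alpha,\qquad\int\frac{d\xi}{\beta+t}\le1-\beta.\tag{3}$$
Define $b\in(-\alpha,\beta)$ and $q>0$ by
$$q=(1-\alpha)(\alpha+b)=(1-\beta)(\beta-b).$$
With $\omega=\frac{2\alpha}{\alpha+\beta}$ and $\omega'=\frac{\alpha-\beta}{\alpha+\beta}$ we have the identity $\alpha+t=\omega(\beta+t)+\omega'(\alpha-t)$. Using it at $t$ and at $-b$, the Cauchy–Schwarz inequality gives
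$$\frac{(\alpha-b)^2}{\alpha+t}\le\omega\frac{(\beta-b)^2}{\beta+t}+\omega'\frac{(\alpha+b)^2}{\alpha-t}.$$
Integrating and using (3), we obtain $\int(\alpha+t)^{-1}d\xi\le q/(\alpha-b)$. The left side of (2) is therefore at most
$$\alpha+\frac{1-\alpha}2+\frac{q}{2(\alpha-b)}=\frac{\alpha(1-b)}{\alpha-b}=(1-b)\Big(1+\frac b{\alpha-b}\Big).\tag{4}$$
If $b\le0$, this is at most $1$.

Now let $b=u^2$ with $0<u<1$. Consider
$$\varphi(a)=(1-a)(a+b)=\frac{(1+b)^2}4-\Big(a-\frac{1-b}2\Big)^2.$$
We have $\varphi(\alpha)=q<\varphi(\beta)$ and $\alpha\ge\beta$, so $\alpha>(1-b)/2$. Moreover $q=(1-\beta)(\beta-b)\le(1-b)^2/4$. Together these give $\alpha\ge(1-b)/2+u$, that is,
$$\alpha-b\ge\tfrac12(1-u)(1+3u).$$
Hence (4) is at most $1+u^2(1-u)/(1+3u)$. This function is maximal at $u=1/\sqrt3$, where it equals $(6+2\sqrt3)/9=\kappa_-^{-1}$. $\square$

### D. Gaussian comparison

**Lemma 3.** *Let $S$ be bounded and symmetric, and let $\mu$ be the counting measure of its eigenvalues. Then $m(S)\le\mathcal E^*(\mu)+\eta$.*

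*Proof.* By Lemma 1, applied to $S$ and $-S$, it suffices to prove $\mathbb E\lambda_{\max}(\Delta_S)\le\mathcal E(\mu)+\eta$.

Let $\varepsilon=r^{-1/4}$. Testing $\alpha=2$ shows that $\mathcal E(\mu)\le6$. Take an admissible number that attains the infimum within $\varepsilon$, and add $\varepsilon$ to it. This gives $\alpha$ such that, with $R=R_\mu(\alpha)$,
$$\alpha-S\succeq\varepsilon,\qquad\alpha\le\lambda:=L(\alpha,R)\le\mathcal E(\mu)+2\varepsilon\le8.$$
Put $M=\alpha S(\alpha-S)^{-1}$. Then $\|M\|_F\le16\sqrt r/\varepsilon$ and $\operatorname{Tr}M-\operatorname{Tr}S=R$. Completing the square gives
$$(Su,u)\le\alpha\|u-v\|^2+(Mv,v)\qquad\text{for all }u,v.\tag{5}$$

We use Gordon's inequality in the form of [11, Theorem 2.1(1)]. Let $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be independent standard Gaussian vectors. Let $(a,u)$ and $z$ range over compact sets, and let $\psi$ be continuous. Then
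$$\mathbb P\Big(\max_{(a,u)}\min_z\big[(Yz,a)+\psi\big]\ge0\Big)\le2\,\mathbb P\Big(\max_{(a,u)}\min_z\big[\|z\|(g',a)+\|a\|(g,z)+\psi\big]\ge0\Big).$$
Take $a=\Theta^{1/2}x$, let $z$ range over the unit sphere, and put $\psi=-(z,u)$ and $h=\Theta^{1/2}g'$. For every compact $\mathcal A\subset S^{p-1}\times\mathbb R^n$ we obtain
$$\mathbb P\big(\exists x:(x,X^Tx)\in\mathcal A\big)\le2\,\mathbb P\Big(\exists(x,u)\in\mathcal A:\ \big\|u-\|\Theta^{1/2}x\|\,g\big\|\le(h,x)\Big).$$
By exhaustion this holds for closed $\mathcal A$ as well. Choose $\mathcal A=\{(Su,u)-(\operatorname{Tr}S)(\Theta x,x)\ge t\}$ and apply (5) with $v=\|\Theta^{1/2}x\|g$. The result is
$$\mathbb P\big(\lambda_{\max}(\Delta_S)\ge t\big)\le2\,\mathbb P\big(\lambda_{\max}(\alpha hh^T+\hat R\Theta)\ge t\big),\qquad\hat R=(Mg,g)-\operatorname{Tr}S.\tag{6}$$

The variable $\hat R/r$ has mean $R/r$ and standard deviation at most $C\varepsilon$. The diagonal matrix $A=(\lambda+\varepsilon-R\Theta)^{-1}$ satisfies $0\prec A\preceq1/\varepsilon$ and $\alpha(A\mathbf e,\mathbf e)\le1$. The variable $(Ah,h)$ has mean $(A\mathbf e,\mathbf e)$ and standard deviation at most $\sqrt2\|\Theta\|_F/\varepsilon\le C\varepsilon$.

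Thus, with probability at least $7/8$, both $\hat R\Theta\preceq R\Theta+C\varepsilon$ and $\alpha hh^T\preceq(1+C\varepsilon)A^{-1}$ hold. On this event $\lambda_{\max}(\alpha hh^T+\hat R\Theta)<\lambda+C\varepsilon$. By (6), $\lambda_{\max}(\Delta_S)\le\lambda+C\varepsilon$ with probability at least $3/4$. The variance bound of Lemma 1 turns this into the claimed bound on the mean. $\square$

**Lemma 4.** *Let $B$ and $S$ be bounded shapes, possibly of different sizes, with $S$ symmetric. Suppose that $|\operatorname{Tr}(B_1\cdots B_l)|\le\operatorname{Tr}S^l$ for all $l\ge2$ and all $B_i\in\{B,B^T\}$. Then $m(B)\le m(S)+\eta$.*

*Proof.* By Wick's formula, $\mathbb E\operatorname{Tr}(\Delta_B\Delta_B^T)^k$ is a sum over pairings of the $4k$ copies of $X$. The centering removes exactly the pairings that match two copies inside one factor. Each remaining pairing contributes a product of traces of powers of $\Theta$, which is positive, times a product of traces of words in $B,B^T$. The lengths of these words are at least two and depend only on the pairing. Comparing term by term, we get
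$$m(B)^{2k}\le\mathbb E\operatorname{Tr}\Delta_S^{2k}\le\mathbb E\big[\|\Delta_S\|_F^2\,\|\Delta_S\|^{2k-2}\big].$$
We have $\mathbb E\|\Delta_S\|_F^2=\|S\|_F^2(1+\|\Theta\|_F^2)\le8r$. By Gaussian hypercontractivity, the $L^2$ norm of $\|\Delta_S\|_F^2$ is at most $Cr$.

Take $k=\lceil r^{1/3}\rceil$. By Lemma 1, the $L^{4k}$ norm of $\|\Delta_S\|$ is at most $a:=m(S)+Cr^{-1/3}$, and $r^{-1/3}\le a\le C$. The Cauchy–Schwarz inequality now gives
$$m(B)\le a\,(Cr/a^2)^{1/2k}\le a+Cr^{-1/3}\ln r.\qquad\square$$

### E. The resolvent

Let $\mathbf B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$. For a $2n\times2n$ matrix $M$, let $\tau(M)$ be the $2\times2$ matrix of the traces of its four blocks. The map $\tau$ preserves the semidefinite order. A $2\times2$ matrix $\Lambda$ acts on $\mathbb R^{2n}$ as $\Lambda\otimes I_n$. For symmetric $\Lambda\succ\mathbf B$ put
$$\mathcal R(\Lambda)=\tau\big(\mathbf B(\Lambda-\mathbf B)^{-1}\mathbf B\big).$$

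**Lemma 5.** *For every bounded $B$ there is a symmetric $2\times2$ matrix $\Lambda\succ0$ such that $\Lambda\succ\mathbf B$ and*
$$(\mathbf e,x)^2\Lambda+(\Theta x,x)\mathcal R(\Lambda)\preceq m(B)+\eta\qquad\text{for all unit }x.\tag{7}$$

*Proof.* Let $\varepsilon=r^{-c_0}$. In this proof, $a\lesssim b$ means $a\le C\varepsilon^{-C}b$ with $C$ independent of $c_0$. We fix $c_0>0$ so small that, for large $r$, all quantities shown below to be $\lesssim r^{-1/2}$ are at most $\varepsilon/4$.

*Step 1: identities.* Put $\mathbf X=I_2\otimes X$, $V=\mathbf X\mathbf B$ and
$$H=\mathbf X\mathbf B\mathbf X^T-\tau(\mathbf B)\otimes\Theta=\begin{pmatrix}0&\Delta_B\\\Delta_B^T&0\end{pmatrix}.$$
Let $\lambda=m(B)+2\varepsilon\le12$, and define
$$\Omega=\big\{\|H\|\le m(B)+\varepsilon,\ \|V\|\le4,\ \|V\|_F\le4\sqrt r\big\}.$$
The means of these three norms are at most $m(B)$, $3+\eta$ and $\sqrt{8r}$, and their variances are at most $C/r$. Hence $\mathbb P(\Omega^c)\lesssim1/r$.

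On $\Omega$ put $G=(\lambda-H)^{-1}$ and $K=\mathbf X^TG\mathbf X$. There $1/24\preceq G\preceq1/\varepsilon$. Off $\Omega$ put $K=0$.

Define $\Omega_j$ and $K_j$ in the same way, with the same thresholds, after deleting row $j$ of $X$ and row and column $j$ of $\Theta$. Then $\Omega\subset\Omega_j$, and $K_j$ is independent of the $j$-th row $y_j$ of $Y$. Regard $y_j$ as a column, and put
$$\mathbf y_j=I_2\otimes y_j,\qquad M_j=\mathbf B+\mathbf BK_j\mathbf B,\qquad\Pi_j=\lambda+\theta_j\tau(\mathbf B)-\theta_j\mathbf y_j^TM_j\mathbf y_j.$$
On $\Omega$, the Schur complement formula shows that $\Pi_j^{-1}$ is the $j$-th diagonal $2\times2$ block of $G$, so $\Pi_j\succeq\varepsilon$. It also gives, on $\Omega$,
$$K=\sum_j\theta_j\,\mathbf y_j\Pi_j^{-1}\mathbf y_j^T(I+\mathbf BK_j),\tag{8}$$
$$K-K_j=\theta_j(I+K_j\mathbf B)\,\mathbf y_j\Pi_j^{-1}\mathbf y_j^T(I+\mathbf BK_j).\tag{9}$$

The definition of $\Omega_j$ yields $\|M_j\|_F\lesssim\sqrt r$. For a fixed unit vector $v$, put $v_j=(I+\mathbf BK_j)v$. Then $\|v_j\|\le1+4\|\mathbf Xv\|/\varepsilon$, and $\mathbf Xv$ is Gaussian with $\mathbb E\|\mathbf Xv\|^2=1$. Since $v_j$ is independent of $y_j$,
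$$\big\|\,\|\mathbf y_j^Tv_j\|\,\big\|_{L^4}\lesssim1.\tag{10}$$

*Step 2: the matrices $\Pi_j$ are nearly deterministic.* Let $\bar K=\mathbb EK$ and $R=\tau(\mathbf B\bar K\mathbf B)\succeq0$. Then
$$\Pi_j-(\lambda-\theta_jR)=-\theta_j\big[\mathbf y_j^TM_j\mathbf y_j-\tau(M_j)\big]+\theta_j\tau\big(\mathbf B(K-K_j)\mathbf B\big)-\theta_j\big[\tau(\mathbf BK\mathbf B)-R\big].$$
We estimate the three terms in $L^2$ on $\Omega$.

Conditionally on $M_j$, the first term has $L^2$ norm at most $C\theta_j\|M_j\|_F\lesssim r^{-1/2}$. By (9), the second has norm at most $\theta_j^2\|M_j\mathbf y_j\|_F^2/\varepsilon$, which is $\lesssim1/r$ in $L^2$.

For the third term, note that $\mathbf BK\mathbf B=V^TGV$ on $\Omega$. Take two points $Y,\tilde Y\in\Omega$. We have $H-\tilde H=(\mathbf X-\tilde{\mathbf X})V^T+\tilde V(\mathbf X-\tilde{\mathbf X})^T$, so the resolvent identity gives
$$\|V-\tilde V\|_F+\|G-\tilde G\|_F\lesssim r^{-1/2}\|Y-\tilde Y\|_F.$$
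Consequently the trace norm of $V^TGV-\tilde V^T\tilde G\tilde V$ is $\lesssim\|Y-\tilde Y\|_F$. So on $\Omega$ each entry of $\tau(\mathbf BK\mathbf B)$ has Lipschitz constant $\lesssim1$ and absolute value $\lesssim r$.

Extend such an entry from $\Omega$ to the whole space, preserving both bounds. By the Gaussian Poincaré inequality, the extension has variance $\lesssim1$. It differs from the entry by $\lesssim r\,\mathbb P(\Omega^c)^{1/2}\lesssim\sqrt r$ in $L^2$. Hence the third term is $\lesssim r^{-1/2}$ in $L^2$.

Since $\Pi_j\succeq\varepsilon$ on $\Omega$ and $\mathbb P(\Omega)\ge1/2$, it follows that $\lambda-\theta_jR\succeq\varepsilon/2$. With $\Gamma_j=(\lambda-\theta_jR)^{-1}$ we obtain
$$\big\|1_\Omega(\Pi_j^{-1}-\Gamma_j)\big\|_{L^2}\lesssim r^{-1/2}.\tag{11}$$
Put $\Gamma=\sum_j\theta_j\Gamma_j$, so that $\Gamma\succeq1/\lambda$.

*Step 3: averaging.* For unit vectors $u,v$, equation (8) gives
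$$(\bar Kv,u)=\sum_j\theta_j\,\mathbb E\big[1_\Omega\,(\Pi_j^{-1}\mathbf y_j^Tv_j,\ \mathbf y_j^Tu)\big].$$
Replace $\Pi_j^{-1}$ by $\Gamma_j$, and then drop $1_\Omega$. By (10), (11) and Hölder's inequality, the error is $\lesssim r^{-1/2}$. Since $\mathbb E\,\mathbf y_j\Gamma_j\mathbf y_j^T=\Gamma_j\otimes I_n$, integration in $y_j$ leaves
$$\sum_j\theta_j\,\mathbb E\big((I+\mathbf BK_j)v,\ \Gamma_ju\big).$$
Now replace $K_j$ by $K$. On $\Omega$ the error is $\lesssim1/r$, by (9) and (10). Off $\Omega$ it is $\lesssim r^{-1/2}$, because $|(K_jv,u')|\le\|\mathbf Xv\|\|\mathbf Xu'\|/\varepsilon$ for every $u'$. We conclude that
$$\|\bar K-\Gamma(I+\mathbf B\bar K)\|\lesssim r^{-1/2}.$$
Furthermore $(\bar Kv,v)\ge\frac1{24}\mathbb E[1_\Omega\|\mathbf Xv\|^2]\ge\frac1{48}$. Multiplying by $\Gamma^{-1}$ on the left and by $\bar K^{-1}$ on the right, we get
$$\|\Gamma^{-1}-\mathbf B-\bar K^{-1}\|\lesssim r^{-1/2}.$$
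Set $\Lambda=\Gamma^{-1}+\varepsilon$. Then $\Lambda-\mathbf B\succeq\bar K^{-1}\succ0$, and hence $\mathcal R(\Lambda)\preceq R$.

The matrices $\Gamma_j$ are all functions of $R$. The Cauchy–Schwarz inequality, applied in an eigenbasis of $R$, gives
$$(\mathbf e,x)^2\,\Gamma^{-1}\preceq\sum_jx_j^2\,\Gamma_j^{-1}=\lambda-(\Theta x,x)R.$$
This proves (7) with $\eta=3\varepsilon$. $\square$

## IV. Proof of Theorems 1, 2

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $B$, and put $\nu_B=\sum_i\delta_{\sigma_i}$. Scale $B$ so that
$$\|B\|+\|B\|_F/\sqrt r=1.$$
For $\alpha>\sigma_1$ we have $R_{\bar\nu_B}(\alpha)\ge\|B\|_F^2/\alpha$. Therefore
$$\mathcal E(\bar\nu_B)\ge\max\big(\|B\|,\ \|B\|_F/\sqrt r\big)\ge\tfrac12.\tag{12}$$

### A. Upper bounds

Hölder's inequality for Schatten norms gives $|\operatorname{Tr}(B_1\cdots B_l)|\le\sum_i\sigma_i^l$ when all $B_i\in\{B,B^T\}$. Lemmas 3 and 4 with $S=\operatorname{diag}(\sigma_i)$ yield
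$$m(B)\le\mathcal E(\nu_B)+\eta.\tag{13}$$

If $B$ is balanced, the traces of all words of odd length vanish. We may then use the bounded shape $S=\operatorname{diag}(\sigma_1,-\sigma_1,\sigma_3,-\sigma_3,\dots)$ in Lemma 4. Its eigenvalue counting measure $\mu$ is symmetric, and for $\alpha>\sigma_1$,
$$R_\mu(\alpha)=\sum_{i\text{ odd}}\frac{2\alpha\sigma_i^2}{\alpha^2-\sigma_i^2}\le R_{\bar\nu_B}(\alpha)+\frac1{\alpha-\sigma_1}.$$
Increasing $\alpha$ by $r^{-1/2}$ shows that $\mathcal E(\mu)\le\mathcal E(\bar\nu_B)+2r^{-1/2}$. Hence
$$m(B)\le\mathcal E(\bar\nu_B)+\eta\qquad\text{for balanced }B.\tag{14}$$

### B. Symmetrization

**Lemma 6.** *For every bounded $B$ there is a measure $\nu$ such that*
$$\mathcal E^*(\nu)\le m(B)+\eta,\qquad\mathcal E(\bar\nu_B)\le\mathcal E(\bar\nu).$$
*If $B$ is symmetric, $\nu$ is the counting measure of its eigenvalues. If $B$ is balanced, we also have $\mathcal E(\bar\nu_B)\le m(B)+\eta$.*

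*Proof.* Fix the right side $\lambda=m(B)+\eta$ of (7). Let $\mathcal K$ be the set of symmetric $\Lambda$ that satisfy $\Lambda\succ0$, $\Lambda\succ\mathbf B$ and (7). It is nonempty by Lemma 5, and convex because the matrix inverse is operator convex. Put
$$F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Write $\Lambda=\begin{pmatrix}a_1&\gamma\\\gamma&a_2\end{pmatrix}\succ0$ and $A=B-\gamma$. The condition $\Lambda\succ\mathbf B$ reads $a_1a_2>\|A\|^2$. We have $\mathbf B(\Lambda-\mathbf B)^{-1}\mathbf B=\Lambda(\Lambda-\mathbf B)^{-1}\Lambda-\Lambda-\mathbf B$, so block inversion gives
$$\mathcal R(\Lambda)=\Lambda\begin{pmatrix}a_2t_1&t_2\\t_2&a_1t_1\end{pmatrix}\Lambda-n\Lambda-(\operatorname{Tr}B)F,$$
where
$$t_1=\operatorname{Tr}(a_1a_2-A^TA)^{-1},\qquad t_2=\operatorname{Tr}A(a_1a_2-A^TA)^{-1}.$$
Thus $\mathcal R(F\Lambda F)=F\mathcal R(\Lambda)F$, and $\mathcal K$ is invariant under conjugation by $F$. By convexity, $\mathcal K$ contains a matrix $\Lambda=a+\gamma F$.

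If $B$ is balanced, then $\operatorname{Tr}B=0$. Moreover, changing the sign of $\gamma$ preserves $\|A\|$ and $t_1$ and changes the sign of $t_2$. So $\mathcal K$ is also invariant under conjugation by $D$, and we may take $\gamma=0$.

Let $\mathbf A=\mathbf B-\gamma F$, $P_\pm=(I\pm F)/2$ and $\alpha_\pm=a\pm\gamma>0$. Define a positive measure $\nu$ of mass $n$ by
$$\int\varphi\,d\nu=\operatorname{Tr}P_+\varphi(\mathbf A+\gamma).$$
Conjugation by $D$ sends $\mathbf A$ to $-\mathbf A$ and $P_+$ to $P_-$. Therefore
$$\int\varphi\,d\check\nu=\operatorname{Tr}P_-\varphi(\mathbf A-\gamma).$$
Since $\|\mathbf A\|<a$, the measure $\nu$ lives on $(-\alpha_-,\alpha_+)$. If $B$ is symmetric, then $\mathbf A+\gamma$ acts on the range of $P_+$ as $B$, so $\nu$ counts the eigenvalues of $B$.

We have $\Lambda-\mathbf B=a-\mathbf A$ and $\mathbf BP_\pm=(\mathbf A\pm\gamma)P_\pm$. The quadratic form of $\mathcal R(\Lambda)$ at $(1,\pm1)/\sqrt2$ therefore equals
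$$\operatorname{Tr}P_\pm(\mathbf A\pm\gamma)^2(a-\mathbf A)^{-1}.$$
This is $R_\nu(\alpha_+)$ for the upper sign and $R_{\check\nu}(\alpha_-)$ for the lower sign. Testing (7) on these two vectors gives
$$L\big(\alpha_+,R_\nu(\alpha_+)\big)\le\lambda,\qquad L\big(\alpha_-,R_{\check\nu}(\alpha_-)\big)\le\lambda.$$
Hence $\mathcal E^*(\nu)\le\lambda$. If $\gamma=0$, then $\alpha_+=\alpha_-$, and we also get $\mathcal E(\bar\nu)\le\lambda$.

It remains to compare $\nu$ with the singular values of $B$. The Golden–Thompson inequality [24] states that $\operatorname{Tr}e^{U+V}\le\operatorname{Tr}e^Ue^V$ for symmetric $U,V$. For $u>0$ it gives
$$2\sum_i\cosh(u\sigma_i)=\operatorname{Tr}e^{u\mathbf B}\le\operatorname{Tr}e^{u\mathbf A}\big(e^{u\gamma}P_++e^{-u\gamma}P_-\big)=2\int\cosh(ut)\,d\nu(t).$$
Letting $u\to\infty$ shows that every $\alpha$ admissible for $\bar\nu$ exceeds $\sigma_1$. For such $\alpha$, integrate against $e^{-\alpha u}du$ to obtain
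$$\sum_i\frac\alpha{\alpha^2-\sigma_i^2}\le\int\frac\alpha{\alpha^2-t^2}\,d\nu(t).$$
Multiply by $\alpha^2$ and subtract $n\alpha$. The result is $R_{\bar\nu_B}(\alpha)\le R_{\bar\nu}(\alpha)$, and so $\mathcal E(\bar\nu_B)\le\mathcal E(\bar\nu)$. $\square$

### C. Gathering the bounds

Write $\mathcal E_0=\mathcal E(\bar\nu_B)$. By (14) and Lemma 6,
$$|m(B)-\mathcal E_0|\le\eta\qquad\text{for balanced }B.\tag{15}$$
The shape $B'$ is balanced and has the same nonzero singular values as $B$. Atoms at the origin do not affect $\mathcal E$. Thus, for every $B$,
$$|m(B')-\mathcal E_0|\le\eta.\tag{16}$$

Inequality (13) and Lemma 2 give $m(B)\le\kappa_+\mathcal E_0+\eta$. Lemmas 2 and 6 give
$$\kappa_-\mathcal E_0\le\kappa_-\mathcal E(\bar\nu)\le\mathcal E^*(\nu)\le m(B)+\eta.$$
If $B$ is positive semidefinite, then $\nu=\nu_B$, and $\mathcal E_0\le\mathcal E(\nu_B)\le m(B)+\eta$.

Divide these bounds and (15) by $m(B')$, using (12) and (16). This proves Theorem 1.

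For Corollary 1, rotation invariance shows that $\mathbb E\|W'\|$ depends on $B$ only through its singular values. It remains to note that $\kappa_+/\kappa_-=\frac49(1+\sqrt3)$. $\square$

### D. Sharpness

In the setting of Theorem 2, normalize $\Theta=I/n$. Then $r=n$ and $L(\alpha,R)=\alpha+R/n$. Let $\mu=\delta_{-\beta}+(n-1)\delta_1$. Up to a bounded scaling factor, $B_n$ is normalized as above. Lemmas 3 and 6 and equation (16) give
$$m(B_n)=\mathcal E^*(\mu)+o(1),\qquad m(B_n')=\mathcal E(\bar\mu)+o(1).$$

The single atom at $-\beta$ restricts the admissible $\alpha$. Otherwise it adds only a nonnegative term, which is $O(1/n)$ for each fixed admissible $\alpha$. Hence
$$\mathcal E(\mu)\to\inf_{\alpha>1}\Big(\alpha+\frac1{\alpha-1}\Big)=3,$$
$$\mathcal E(\check\mu)\to\inf_{\alpha>\beta}\Big(\alpha+\frac1{\alpha+1}\Big)=\beta+\frac1{\beta+1}\le3,$$
$$\mathcal E(\bar\mu)\to\inf_{\alpha>\beta}\frac{\alpha^3}{\alpha^2-1}=\frac{\beta^3}{\beta^2-1}.$$
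The second line uses $\beta\le1+\sqrt3$, and the third uses $\beta\ge\sqrt3$.

Thus $\rho\to3(\beta^2-1)/\beta^3$. This function is decreasing for $\beta\ge\sqrt3$. It equals $2/\sqrt3$ at $\beta=\sqrt3$ and $(9-3\sqrt3)/4$ at $\beta=1+\sqrt3$. Together with Theorem 1, this proves Theorem 2. $\square$

## V. Proof of Theorem 3

### A. A compression

Put $c_d=\sqrt{(d+1)^{d-1}/d^d}$. Denote the coupled and the decoupled operators by $Q$ and $Q'$. Write $Q=\sum_{l=0}^dQ_l$, where
$$Q_l=\sum_{\mathbf i}A_{\mathbf i}\otimes\ell_{i_1}\cdots\ell_{i_l}\ell^*_{i_{l+1}}\cdots\ell^*_{i_d}.$$
Realize $s_i^{(j)}=\ell_i^{(j)}+\ell_i^{(j)*}$ on the full Fock space over $\mathbb C^{Nd}$.

Let $u_1,\dots,u_d$ be any isometries with orthogonal ranges on a Hilbert space. The operators $\ell_i\otimes u_j$ are again isometries with orthogonal ranges. The $C^*$-algebra generated by the $\ell_i^{(j)}$ is universal for such families [25]. Hence $\ell_i^{(j)}\mapsto\ell_i\otimes u_j$ extends to a $*$-homomorphism.

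Since $u_j^*u_{j+1}=0$, the image of $Q'$ is $\sum_lQ_l\otimes T_l$, where
$$T_l=u_1\cdots u_l\,u_{l+1}^*\cdots u_d^*.$$
Suppose that unit vectors $\phi,\psi$ satisfy
$$(T_l\phi,\psi)=c_d\qquad\text{for all }l=0,\dots,d.\tag{17}$$
Compressing the last tensor factor by $\phi$ and $\psi$ then gives $c_d\|Q\|\le\|Q'\|$, which is the required inequality.

### B. Construction of the vectors

Let $E=E_0\oplus\dots\oplus E_d$ with each $E_l=\mathbb C^2$, and let $q=1+1/d$. Define $\psi_l,\phi_l\in E_l$ by
$$\psi_l=\frac{q^{(l-1)/2}}d\Big(\sqrt{(d-l)(d+1)},\ \sqrt l\Big),\qquad\phi_l=\frac{q^{(d-l-1)/2}}d\Big(\sqrt{d-l},\ \sqrt{l(d+1)}\Big).$$
A direct computation gives
$$\|\psi_l\|^2=q^{l-1}\frac{d+1-l}d,\qquad\|\phi_l\|^2=q^{d-l-1}\frac{l+1}d,\qquad(\phi_l,\psi_l)=c_d.$$
In particular, $\psi_0$ and $\phi_d$ are unit vectors. For $1\le j\le d$, the first coordinate of $\psi_{j-1}$ equals $\|\psi_j\|$, and the second coordinate of $\phi_j$ equals $\|\phi_{j-1}\|$.

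Let $t_j$ be the operator on $E$ that sends the first basis vector of $E_{j-1}$ to $\psi_j/\|\psi_j\|$, sends the second basis vector of $E_j$ to $\phi_{j-1}/\|\phi_{j-1}\|$, and annihilates all other basis vectors. Then
$$t_j\psi_{j-1}=\psi_j,\qquad t_j\phi_j=\phi_{j-1}.$$
The operators $t_j^*t_j$ are mutually orthogonal projections, so $\sum_jt_j^*t_j\preceq I$. By the Frazho–Bunce–Popescu dilation theorem [26], there are isometries $u_j$ with orthogonal ranges on a Hilbert space containing $E$ such that $u_j^*|_E=t_j$. For these isometries,
$$(T_l\phi_d,\psi_0)=\big(u_{l+1}^*\cdots u_d^*\phi_d,\ u_l^*\cdots u_1^*\psi_0\big)=(\phi_l,\psi_l)=c_d.$$
This is (17).

### C. Optimality

Take $N=1$ and the scalar coefficient $1$. Then $Q=U_d(s_1/2)$, where $U_d$ is the Chebyshev polynomial of the second kind, so $\|Q\|=d+1$.

The operator $Q'^*Q'$ is distributed as the $d$-fold free multiplicative convolution of the Marchenko–Pastur law of parameter one. This is the Fuss–Catalan law, whose support is $[0,(d+1)^{d+1}/d^d]$; see [27]. Therefore $\|Q\|/\|Q'\|=1/c_d$. $\square$
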